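\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{Permutation synchronization and unique games\\ with SDP guarantees in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain worst-case guarantees of semidefinite programming (SDP) quality for partial permutation synchronization in expected time nearly linear in the number of observed correspondences. There is no polynomial overhead in the number $K$ of keypoints per image or in the rank of the solution. Suppose that discarding a fraction $\ve$ of the correspondences makes the data cycle-consistent. Our algorithm returns a cycle-consistent matching, with a registry of unrestricted size, that in expectation discards a fraction $O(\sqrt{\ve\log(K/\ve)})$ and retains a fraction at least $K^{-\ve/(2-\ve)}$, up to a factor polylogarithmic in $K$. For arbitrary unique games on $K$ labels, the same method gives the Charikar--Makarychev--Makarychev bound $1-O(\sqrt{\ve\log K})$ and the same exponent, in time nearly linear in the size of the permutation tables. It also finds the $M$ disjoint sets of conductance $O(\sqrt{\lambda_{2M}\log 2M})$ in the higher-order Cheeger inequality in nearly linear time, for every $M$. All results allow polynomially bounded integer weights. The main tool is a way to sample Gaussian rounding one connected cluster at a time. The mistakes of this rounding supply sparse dual updates for an entropy-regularized solver.
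\end{abstract}

\section{Introduction}

Multi-image matching asks which keypoints, detected in $N$ images, depict the same point of a scene. The data are tentative correspondences between pairs of images. They are encoded as partial permutation matrices $Q^{(i,j)}$, which form a sparse block matrix $Q$. \emph{Partial permutation synchronization} (PPS) seeks matrices $P^{(i)}$, each assigning the keypoints of one image injectively to a common registry, such that
\[
Q^{(i,j)}\approx P^{(i)}P^{(j)\top}.
\]
The number $K$ of keypoints per image and the size $M$ of the registry are both large.

Lindsey and Shi~\cite{LS} set the goal of solving PPS at cost $\tO(\nnz(Q))$, with no dependence on the solution rank. Using entropic regularization, they reach this cost per iteration for a `weak' SDP relaxation. Their `strong' relaxation represents the keypoints of each image by orthogonal vectors and costs $\tO(\nnz(Q)K+NK^3)$ per iteration. Such orthogonality constraints underlie the classical worst-case guarantees that are independent of $N$. There are two obstacles to obtaining these guarantees at the cost of the weak relaxation:
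\begin{itemize}
\item \textbf{The number of constraints.} The strong SDP has about $NK^2$ constraints, so its dual variable can be much larger than the input.
\item \textbf{The cost of rounding.} Gaussian rounding selects a fraction at most about $1/K$ of the keypoints with each random direction. Applied directly, it needs about $K$ or more passes over the keypoints.
\end{itemize}
This paper removes both obstacles.

\subsection{Related Work}

Spectral methods~\cite{PKS}, MatchLift~\cite{CGH}, MatchFAME~\cite{LSL} and projected power iterations~\cite{HL} have recovery guarantees under assumptions on the noise or on the viewing graph. The recovery theorems of~\cite{LS} concern uncorrupted data. Cai and Lindsey~\cite{CL} prove convergence rates in the entropic framework of~\cite{L23}. Their updates for the strong SDP use dense $K\times K$ blocks.

In the worst case, PPS is closely related to unique games. For a game with optimum $1-\ve$, Charikar, Makarychev and Makarychev~\cite{CMM} round an SDP to value $1-O(\sqrt{\ve\log K})$, and also to value roughly $K^{-\ve/(2-\ve)}$. Both bounds are essentially optimal under the Unique Games Conjecture~\cite{KKMO,MOO}, a proof of which has been announced~\cite{OAI}. Steurer's solver~\cite{St} is nearly linear in the number of constraints, but has polynomial overhead in $K$ and in the inverse accuracy. A nearly linear spectral algorithm is known for cyclic shifts, with a guarantee that degrades polynomially in $K$~\cite{LSZ}. For very small $\ve$, polynomial-time algorithms achieve error $O(\ve\log N)$ for PPS~\cite{AL} and $O(\ve\sqrt{\log N\log K})$ for unique games~\cite{ChMM}. We do not match these last two bounds.

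The higher-order Cheeger inequality~\cite{LOT,LRTV} is the analogous guarantee for spectral clustering. Its algorithms start from a number of eigenvectors proportional to the number of clusters. The nearly linear clustering algorithms of~\cite{PSZ,Mac} assume that the graph is well clustered.

We use several earlier ideas. The solver follows the `round or separate' pattern of Arora and Kale~\cite{AK}, with a resolvent transformation as in~\cite{OSV}. Gaussian thresholding comes from~\cite{CMM,ChMM}, the first-come rule from~\cite{KT}, and recursion on unlabeled variables from~\cite{Tre}. Our sampler combines the randomly truncated search of~\cite{CRT} with the simulation of a Poisson process from a distinguished site, as in~\cite{DEO}.

\subsection{Our Contributions}

Our algorithms are randomized and allow polynomially bounded integer weights. They make no assumption on the viewing graph or on the corruption.
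\begin{itemize}
\item For PPS with unrestricted registry size, we obtain expected error $O(\sqrt{\ve\log(K/\ve)})$ and retention exponent $\ve/(2-\ve)$ in expected time $\tO(\nnz(Q))$. This is the total cost, including rounding (Theorem~\ref{thm:pps}).
\item For unique games we obtain the first bound of~\cite{CMM}, and the second up to a factor polylogarithmic in $K$. The expected time is nearly linear in the size of the permutation tables (Theorem~\ref{thm:ug}).
\item We realize the higher-order Cheeger inequality in nearly linear expected time for any number of clusters (Theorem~\ref{thm:cheeger}).
\end{itemize}
The advance is in the running time. To our knowledge, previous algorithms with these guarantees carry a polynomial overhead in $K$ or $M$. Our method does not produce an optimizer of the strong SDP, since it enforces only the constraints whose violation is seen by the rounding. The results are theoretical, and we have not optimized the logarithmic factors.

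\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the theorems. Section~\ref{sec:solver} gives a solver that works with any suitable rounding scheme, and Section~\ref{sec:recovery} constructs the schemes. The appendices complete the proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is the input size and weights are positive integers bounded by $n^{O(1)}$. The notation $\tO$ hides powers of $\log n$, while $\lesssim$ and $\gtrsim$ hide absolute constants. `With high probability' means with probability $1-n^{-c}$ for any prescribed constant $c$. We use unit-cost real arithmetic, including uniform random numbers, the normal tail function $\bar\Phi$ and its inverse.

\subsection{Partial permutation synchronization}

The keypoints form a set $V=V_1\sqcup\dots\sqcup V_N$, and $K=\max(2,\max_i|V_i|)$. The observed correspondences are the edges of a graph $G=(V,E)$ with weights $w_e$. Each keypoint has no neighbor in its own image and at most one neighbor in any other image. We put $n=\nnz(Q)=|V|+2|E|$.

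A subset of $V$ is \emph{injective} if it has at most one element in each $V_i$. A solution is a partition of $V$ into any number of injective sets, one per registry point. Its indicator matrix is $P$. An edge is \emph{retained} if its ends lie in the same part, and the value of a solution is the fraction of the weight retained. For unit weights, maximizing the value is the same as maximizing $\Tr[QPP^\top]$.

\subsection{Unique games}

A unique game has $N$ variables, each with a set $V_i$ of $K\ge2$ labels. We still call the sets $V_i$ images. A constraint is a weighted bijection $\pi:V_i\to V_j$ with $i\ne j$, and a pair of variables may have several constraints. A solution chooses one label per variable, and its value is the fraction of the constraint weight satisfied. Here $n$ is $K$ times the number of constraints.

Each constraint contributes its weight to the $K$ edges $\{u,\pi(u)\}$ of a simple graph $G$ on $V=\bigsqcup_iV_i$. An edge is \emph{retained} if both ends are chosen. The retained weight equals the satisfied weight.

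\subsection{A common vector formulation}

In both problems, write the optimal value as $1-\ve$ and remove isolated vertices. If $\ve=0$, an optimal solution can be read off from the injective connected components of $G$. We check this first, so from now on $\ve\ge n^{-O(1)}$. In particular, failures of probability $n^{-c}$ will not affect our bounds on expectations.

Let $d_u$ be the weighted degree of $u$, let $\deg u$ be its number of neighbors, and let $d(C)=\sum_{u\in C}d_u$. Let $D=\mathrm{diag}(d)$, let $A$ be the weighted adjacency matrix, and let $\cL=I-D^{-1/2}AD^{-1/2}$.

A \emph{cell} is a single keypoint in PPS and a whole image in a unique game. Cells have size $K_0=1$ or $K_0=K$, respectively. The vertices of a cell $F$ have a common degree $d_F$. Put $\Omega=\sum_Fd_F$. Then $d(V)=K_0\Omega$, and the value of a solution is $2/\Omega$ times its retained weight.

An \emph{embedding} $x$ assigns a vector $x_u\in\R^S$ to each vertex. Write $x_u=\sqrt{a_u}\,z_u$ with $\|z_u\|=1$. Let $Y_x$ be the matrix with rows $\sqrt{d_u/\Omega}\,x_u$, and define
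\[
\mathcal M(x)=\frac1\Omega\sum_ud_ua_u=\|Y_x\|_\Fro^2,\qquad
\mathcal E(x)=\frac1\Omega\sum_{uv\in E}w_{uv}\|x_u-x_v\|^2=\Tr[Y_x^\top\cL Y_x].
\]
Call $x$ \emph{admissible} if $\sum_{u\in F}a_u\le1$ for every cell. In that case
\begin{equation}\label{eq:adm}
\mathcal M(x)\le1,\qquad \sum_ua_u\deg u\le 2n/K_0 .
\end{equation}
An optimal solution gives an embedding $x^\star$. Its vectors are the rows of $P$ in PPS, and the scalar indicators of the chosen labels in a unique game. It satisfies
\begin{equation}\label{eq:star}
\mathcal E(x^\star)=\ve,\qquad \sum_{u\in F}\|x_u^\star\|^2=1\ \text{ for all }F,\qquad
\langle x_u^\star,x_v^\star\rangle=0\ \text{ for distinct }u,v\in V_i .
\end{equation}
For PPS the last two conditions are the constraints of the strong SDP.

We use the Johnson--Lindenstrauss lemma in the following form. For any $n^{O(1)}$ fixed vectors, a normalized Gaussian projection to dimension $O(\delta^{-2}\log n)$ preserves, with high probability, every inner product up to $\delta$ times the product of the norms.

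\section{Strong guarantees at the weak cost}\label{sec:main}

\begin{thm}\label{thm:pps}
There is a randomized algorithm for PPS, with expected running time $\tO(\nnz(Q))$, whose output has the following properties on every instance of optimal value $1-\ve$:
\[
\text{\rm(a)}\quad \E[1-\val]\lesssim\sqrt{\ve\log(K/\ve)},\qquad\qquad
\text{\rm(b)}\quad \E[\val]\gtrsim \frac{K^{-\ve/(2-\ve)}}{\log^9K}.
\]
The algorithm is given neither $\ve$ nor the registry size. For $\ve=0$ its output is optimal.
\end{thm}

\begin{thm}\label{thm:ug}
There is a randomized algorithm for unique games with $m$ constraints and $K$ labels, with expected running time $\tO(mK)$, whose output has the following properties on every instance of optimal value $1-\ve$:
\[
\text{\rm(a)}\quad \E[1-\val]\lesssim\sqrt{\ve\log K},\qquad\qquad
\text{\rm(b)}\quad \E[\val]\gtrsim \frac{K^{-\ve/(2-\ve)}}{\log^9K}.
\]
\end{thm}

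\begin{thm}\label{thm:cheeger}
Let $G$ be a weighted graph without isolated vertices, let $n=|V|+|E|$, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\cL$. Given $1\le M\le|V|/2$, one can find in expected time $\tO(n)$, with high probability, disjoint nonempty sets $C_1,\dots,C_M$ such that
\[
\max_i\frac{w(\partial C_i)}{d(C_i)}\lesssim\sqrt{\lambda_{2M}\log 2M}.
\]
\end{thm}

\begin{rem}\label{rem:hard}
Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $K$ and $\ve\in(0,1)$. Then no polynomial-time algorithm improves either bound (b) by more than a factor polylogarithmic in $K$. When $\ve\log K\le1$, none improves Theorem~\ref{thm:ug}(a) by more than a constant factor. The same holds for Theorem~\ref{thm:pps}(a) if also $\ve\ge1/K$. Appendix~\ref{app:hard} derives this from~\cite{KKMO}.
\end{rem}

We sketch the main idea. Gaussian rounding selects the vertices $u$ with $\langle g,z_u\rangle\ge t$. Splitting this set into its connected components in $G$ loses no edge and separates more pairs. The component of $u$ can be sampled by conditioning $g$ to select $u$ and searching outward. A random stopping rule corrects the bias toward large components and makes the expected cost nearly proportional to $\deg u$, however large $t$ is.

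If the sampled components are nearly injective, they yield a good solution. Otherwise they exhibit many correlated pairs within images. These pairs form a sparse combination of violated constraints, which we add to the dual variable. An entropy bound shows that this happens only polylogarithmically often.

Parts (b) need another idea. There the retained edges may all come from rare events, and the failures of injectivity on those events are too rare to move the dual variable. Section~\ref{sec:edge} reweights the process so that few failures of injectivity can destroy only a small share of the retained edges.

\section{Fast randomized solver}\label{sec:solver}

\subsection{Rounding schemes}

Fix an integer $k\ge1$ and numbers $\zeta,\xi\in(0,1)$ such that $k$, $1/\zeta$ and $1/\xi$ are $\tO(1)$. For an admissible embedding put
\[
b_u=(a_u-\xi/K_0)_+,\qquad\text{so that}\qquad \sum_ud_ub_u\ge(\mathcal M(x)-\xi)\,\Omega .
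\]
A set of $k+1$ vertices in one image is \emph{spread} if $\langle z_u,z_v\rangle\le\zeta$ for any two of its members. A \emph{scheme} assigns to each admissible embedding of dimension $\tO(1)$ a finite measure $\nu$ on sets $C\subseteq V$, called clusters, such that:
\begin{itemize}
\item[(S1)] $\nu\{u\in C\}\le b_u$ for every $u$;
\item[(S2)] $\nu\{u\text{ lies in a spread subset of }C\}\le\xi b_u/2$ for every $u$;
\item[(S3)] a Poisson process of intensity $T\nu$ can be sampled in expected time $\tO(n+Tn/K_0)$.
\end{itemize}
Fix an ordering of $V$ by nonincreasing $d_u$. The \emph{trimmed} cluster $C^\circ$ keeps the first $k$ vertices of $C$ in each image, or all of them if there are fewer. The \emph{excess} of $\nu$ is
\[
\exc(\nu)=\frac1\Omega\int d(C\setminus C^\circ)\,\nu(\mathrm dC).
\]

\subsection{Sparse dual updates}

Put $\eta=\zeta\xi/(4k+4)$.

\begin{prop}\label{prop:sep}
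Given a scheme and an admissible $x$ of dimension $\tO(1)$, there is a test with expected running time $\tO(n)$ that either passes or returns a matrix $B$. A returned matrix is symmetric and entrywise nonnegative. It has $\tO(|V|)$ nonzero entries, all on pairs of distinct vertices in a common image, and
\[
\|B\|\le1,\qquad \Tr[Y_x^\top BY_x]\ge\eta .
\]
If $\exc(\nu)>\xi$, the test returns a matrix with high probability.
\end{prop}

\begin{proof}
Sample clusters with intensity $T\nu$, where $T$ is a large constant times $K_0\xi^{-1}\log n$. For each sampled $C$ and each image that it meets, list the vertices $u_1,u_2,\dots$ of $C$ in that image in the fixed order. For $j>k$ consider the window $\{u_{j-k},\dots,u_j\}$. If it is not spread, take its first pair $u,v$ with $\langle z_u,z_v\rangle>\zeta$ and add $d_{u_j}/T$ to a symmetric weight $c_{uv}$, initially zero. Now check two conditions:
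\[
\text{(i) }\ \sum_{\{u,v\}}c_{uv}\ge\xi\Omega/4,\qquad
\text{(ii) each $u$ lies in at most $2Ta_u$ sampled clusters.}
\]
The test passes unless both hold.

Suppose both hold. An occurrence of $u$ lies in at most $k+1$ windows, each of weight at most $d_u/T$. Hence $\sum_vc_{uv}\le2(k+1)d_ua_u$. On the support of $c$ define
\[
B_{uv}=\frac{c_{uv}}{2(k+1)\sqrt{d_ua_ud_va_v}} .
\]
The Schur test with the vector $(\sqrt{d_ua_u})_u$ gives $\|B\|\le1$, and
\[
\Tr[Y_x^\top BY_x]=\frac1{(k+1)\Omega}\sum_{\{u,v\}}c_{uv}\langle z_u,z_v\rangle\ge\eta .
\]
The number of windows is at most $2T\sum_ua_u\le 2T|V|/K_0=\tO(|V|)$.

Now suppose $\exc(\nu)>\xi$. By (S2), the sum in (i) has mean at least $(\exc(\nu)-\xi/2)\Omega\ge\xi\Omega/2$. Each cluster contributes at most $K_0\Omega/T$ to it. By the Chernoff bound for Poisson sums, (i) fails with probability at most $e^{-\xi T/(16K_0)}$. By (S1), a vertex can occur only if $a_u>\xi/K_0$, and its number of occurrences is Poisson with mean at most $Ta_u$. So (ii) fails with probability at most $|V|e^{-\xi T/(3K_0)}$.
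\end{proof}

\subsection{Optimizer}

Let $\bar\ve\in[n^{-O(1)},1]$ be a guess for $\ve$. Define
\[
\tau=(\eta/12)^2,\qquad \delta_0=\eta\tau,\qquad \sigma=\delta_0/16,\qquad \theta=\bar\ve/\tau,\qquad
R=\theta(\cL+\theta I)^{-1},\qquad H=I-R .
\]
The matrix $R$ is entrywise nonnegative by its Neumann series. Functional calculus gives
\begin{equation}\label{eq:H}
0\preceq H\preceq I,\qquad H\preceq\cL/\theta,\qquad R\cL R\preceq\theta H .
\end{equation}
Let $Y_F$ denote the rows of $Y$ in the cell $F$. Let $\Pi$ be the Euclidean projection onto the convex set $\{Y:\|Y_F\|_\Fro^2\le d_F/\Omega\text{ for all }F\}$.

\medskip
\noindent\textbf{Algorithm 1.} The input is $\bar\ve$ and $\tO(1)$ schemes with common parameters $k,\zeta,\xi$. For $j=1,\dots,\lceil64\delta_0^{-2}\log|V|\rceil+1$:
\begin{enumerate}
\item Let $X_j$ be $\exp(-\sigma\sum_{i<j}B_i)$, normalized to trace one. Draw a standard Gaussian $Z\in\R^{|V|\times S}$ with $S=O(\delta_0^{-2}\log n)$, and compute $Y=X_j^{1/2}Z/\|X_j^{1/2}Z\|_\Fro$.
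\item If $\Tr[Y^\top HY]>(1+\eta)\tau$, set $B_j=H-\tau I$.
\item Otherwise, let $r_F=\|Y_F\|_\Fro^2-d_F/\Omega$ and $s_F=\mathrm{sign}(r_F)$. If $\sum_F|r_F|>\tau$, set
\[
B_j=\bigoplus_Fs_FI_{K_0}-\Big(\sum_Fs_Fd_F/\Omega\Big)I .
\]
\item Otherwise, define $x$ by $Y_x=\Pi(RY)$ and run the test of Proposition~\ref{prop:sep} for each scheme. If some test returns a matrix, call it $B_j$. If all tests pass, stop and return $x$.
\end{enumerate}

As in~\cite{LS}, the primal variable is the exponential of a cost matrix plus a block-diagonal dual variable. Here the dual variable has only $\tO(|V|)$ nonzero entries.

Applying $R$ amounts to solving a symmetric diagonally dominant system, which takes time $\tO(n)$~\cite{ST}. The exponent has norm $\tO(1)$, so a Taylor polynomial of degree $\tO(1)$ suffices in step 1. Both computations reach accuracy $\exp(-\log^{O(1)}n)$ within this time. The conclusions below have slack $n^{-O(1)}$, so we treat these computations as exact.

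\begin{prop}\label{prop:solve}
Algorithm 1 runs in expected time $\tO(n)$. If $\bar\ve\ge\ve$, then with high probability it returns an admissible $x$ with
\[
\mathcal M(x)\ge1-\xi,\qquad \mathcal E(x)\le(1+\xi)\bar\ve,\qquad \exc(\nu)\le\xi\ \text{ for each scheme.}
\]
\end{prop}

\begin{proof}
There are $\tO(1)$ iterations, each of expected cost $\tO(n)$.

Consider step 4. We have $\|RY-Y\|_\Fro^2=\Tr[Y^\top H^2Y]\le2\tau$ and $\|\Pi Y-Y\|_\Fro^2\le\sum_F|r_F|\le\tau$. Since $\Pi$ is a contraction,
\begin{equation}\label{eq:close}
\|Y_x-Y\|_\Fro\le3\sqrt\tau=\eta/4 .
\end{equation}
So $x$ is admissible and $\mathcal M(x)\ge1-\eta/2$.

In the coordinates $x$, the map $\Pi$ projects the block of each cell onto the Frobenius unit ball. This contraction commutes with permuting rows. The energy is a weighted sum of squared distances between such blocks, up to row permutations, so $\Pi$ does not increase it. By \eqref{eq:H}, $\mathcal E(x)\le\theta\,\Tr[Y^\top HY]\le(1+\eta)\bar\ve$. The bound on the excess follows from Proposition~\ref{prop:sep} and a union bound over all tests.

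It remains to show that the algorithm stops. Each $B_j$ satisfies $\Tr[Y^\top B_jY]\ge\delta_0$. In steps 2 and 3 this holds by construction, and in step 4 the bound \eqref{eq:close} gives $\Tr[Y^\top B_jY]\ge\eta/2$.

The entrywise absolute value of $B_j$ has operator norm at most $2$. Apply the Johnson--Lindenstrauss lemma to the rows of $X_j^{1/2}$ with accuracy $\delta_0/10$. For all matrices $B$ with this norm bound simultaneously, sketching changes $\Tr[BX_j]$ by at most $\delta_0/5$, and normalizing changes it by at most $\delta_0/5$ more. Thus $\Tr[B_jX_j]\ge\delta_0/2$ with high probability, even though $B_j$ depends on $Z$.

Let $\mathcal Z_j=\Tr\exp(-\sigma\sum_{i<j}B_i)$. The Golden--Thompson inequality and the bound $e^{-y}\le1-y+y^2$ for $|y|\le1$ give
\[
\log \mathcal Z_{j+1}\le\log \mathcal Z_j-\sigma\delta_0/2+4\sigma^2=\log \mathcal Z_j-\delta_0^2/64 .
\]
On the other hand, \eqref{eq:star} and \eqref{eq:H} imply $\Tr[Y_{x^\star}^\top B_iY_{x^\star}]\le0$ for every $i$. So $\sum_{i<j}B_i$ has a nonpositive eigenvalue, and $\mathcal Z_j\ge1$. Since $\mathcal Z_1=|V|$, the algorithm must stop within the allotted number of iterations.
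\end{proof}

\section{Recovery}\label{sec:recovery}

\subsection{Sampling connected components}

Let $\mu$ be a finite measure on configurations $\omega$, each of which specifies a subgraph $G_\omega$ of $G$. Its \emph{component measure} is
\[
\nu(C)=\mu\{\omega: C\text{ is the vertex set of a component of }G_\omega\}.
\]
Suppose that each vertex $u$ of $G_\omega$ has a cost $\kappa_u(\omega)\in[\deg u,n^{O(1)}]$. Suppose also that this cost can be computed in time $\tO(\deg u)$, and that the neighbors of $u$ in $G_\omega$ can be listed in time $\tO(\kappa_u(\omega))$.

\begin{prop}\label{prop:sample}
Suppose we are given, independently for each $u$, a Poisson process whose intensity is $T\mu$ restricted to $\{\omega:u\in G_\omega\}$. Then a Poisson process of intensity $T\nu$ can be produced in expected time
\[
\tO\Big(T\sum_u\int_{u\in G_\omega}\kappa_u\,\mathrm d\mu\Big).
\]
\end{prop}

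\begin{proof}
For each point $\omega$ in the process of $u$, draw $U$ uniformly from $(0,1]$ and search $G_\omega$ from $u$. Abandon the search as soon as the total cost of the vertices found exceeds the budget $\kappa_u/U$. Before computing $\kappa_v$, check whether $\deg v$ alone exceeds the budget. If the search finishes, output the component $C$.

Write $\kappa(C)=\sum_{v\in C}\kappa_v$. Up to logarithmic factors, the expected work is
\[
\E\min\{\kappa_u/U,\kappa(C)\}=\kappa_u\big(1+\log(\kappa(C)/\kappa_u)\big)=\tO(\kappa_u).
\]
The component is output with probability $\kappa_u/\kappa(C)$. For fixed $\omega$ and $C$, these probabilities sum to one over $u\in C$. By thinning and superposition, the output is Poisson with intensity $T\nu$.
\end{proof}

\subsection{The first-come rule}

Let $\nu$ be a measure on injective sets such that each cell is met with measure at most one. Sample clusters with intensity $T\nu$, and give them independent uniform arrival times in $[0,T]$. In PPS, each keypoint joins the first cluster that contains it. In a unique game, each variable takes its label from the first cluster that meets it. Remaining keypoints become singletons, and remaining variables are labeled arbitrarily.

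Put $s_e=\nu\{e\subseteq C\}$. The clusters that meet the cell of either end of $e$ have measure $\lambda\le2-s_e$. The edge is retained if the first of them contains it. Since $(1-e^{-T\lambda})/\lambda$ decreases in $\lambda$,
\begin{equation}\label{eq:first}
\Pr[e\text{ is retained}]\ge s_e\,\frac{1-e^{-T\lambda}}{\lambda}\ge(1-e^{-T})\,\frac{s_e}{2-s_e}.
\end{equation}

\subsection{Vertex thresholding}\label{sec:vertex}

Let $z_u$ be unit vectors of dimension $\tO(1)$, let $b_u\in[0,1]$, and let $t\ge1$. A configuration is a pair $(g,r)$, with $g$ standard Gaussian and $r$ uniform in $(0,1]$. Let $\mu$ be this law divided by $\bar\Phi(t)$. Let $G_\omega$ be induced by the vertices with $\langle g,z_u\rangle\ge t$ and $r\le b_u$, and let $\nu$ be the component measure. A cluster \emph{splits} an edge if it contains exactly one end.

\begin{prop}\label{prop:vertex}
The process of intensity $T\nu$ can be sampled in expected time $\tO(n+T\sum_ub_u\deg u)$. Moreover $\nu\{u\in C\}=b_u$, and
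\begin{align}
\nu\{u,v\in C\}&\le\min(b_u,b_v)\,e^{-t^2\|z_u-z_v\|^2/8}&&\text{for all }u,v,\label{eq:far}\\
\nu\{C\text{ splits }uv\}&\le|b_u-b_v|+3t\min(b_u,b_v)\|z_u-z_v\|&&\text{for }uv\in E.\label{eq:split}
\end{align}
\end{prop}

\begin{proof}
The restriction of $\mu$ to $\{u\in G_\omega\}$ has mass $b_u$. To sample from it, take $r$ uniform in $(0,b_u]$ and condition the coordinate of $g$ along $z_u$ to be at least $t$. The time bound follows from Proposition~\ref{prop:sample} with $\kappa_u=\deg u$.

Let $\rho=\langle z_u,z_v\rangle$. If both projections are at least $t$, their sum is at least $2t$. This is impossible for $\rho=-1$. Otherwise, since $e^{y^2/2}\bar\Phi(y)$ is decreasing, its probability is
\[
\bar\Phi\Big(t\sqrt{\tfrac2{1+\rho}}\Big)\le\bar\Phi(t)\exp\Big(-\frac{t^2}2\cdot\frac{1-\rho}{1+\rho}\Big).
\]
This gives \eqref{eq:far}, because $(1-\rho)/(1+\rho)\ge\|z_u-z_v\|^2/4$.

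An edge is split only when exactly one of its ends lies in $G_\omega$. On a great circle through $z_u$ and $z_v$, the function $\langle g,\cdot\rangle$ crosses the level $t$ twice with probability $e^{-t^2/2}$, and otherwise not at all. The shorter arc between the two points has length at most $\frac\pi2\|z_u-z_v\|$. By rotation invariance it contains a crossing with probability at most $\frac12\|z_u-z_v\|e^{-t^2/2}$. Since $\bar\Phi(t)\ge e^{-t^2/2}/(6t)$ for $t\ge1$, we obtain \eqref{eq:split}.
\end{proof}

\begin{cor}\label{cor:partition}
For any $t\ge1$, one can sample in expected time $\tO(n)$ a partition of $V$ with the following two properties. Each edge $uv$ is cut with probability at most $3t\|z_u-z_v\|$. Any two vertices $u,v$ share a part with probability at most $e^{-t^2\|z_u-z_v\|^2/8}$.
\end{cor}

\begin{proof}
Take $b_u=1$. Sample the process over successive unit time intervals until every vertex is covered, which takes $O(\log n)$ intervals in expectation. Assign each vertex to its first cluster. The clusters meeting $\{u,v\}$ have measure at least one, so the claims follow from \eqref{eq:far} and \eqref{eq:split}.
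\end{proof}

We record two consequences for later use. For any embedding, the identity
\[
\|x_u-x_v\|^2=(\|x_u\|-\|x_v\|)^2+\|x_u\|\|x_v\|\|z_u-z_v\|^2
\]
gives $\min(a_u,a_v)\|z_u-z_v\|\le\frac12(\|x_u\|+\|x_v\|)\|x_u-x_v\|$. Also $|a_u-a_v|\le(\|x_u\|+\|x_v\|)\|x_u-x_v\|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_{uv\in E}w_{uv}\big(|a_u-a_v|+3t\min(a_u,a_v)\|z_u-z_v\|\big)
\le3t\Big(2\sum_ud_ua_u\sum_{uv\in E}w_{uv}\|x_u-x_v\|^2\Big)^{1/2}.
\end{equation}

Next, take $b_u$ as in Section~\ref{sec:solver}, with $k=1$, $\zeta=1/2$ and $t^2=8\log(2K/\xi)$. A spread pair has $\|z_u-z_v\|\ge1$, so \eqref{eq:far} gives (S2), and \eqref{eq:adm} gives (S3). We call this the \emph{vertex scheme}. For the embedding of Proposition~\ref{prop:solve}, the bounds \eqref{eq:split} and \eqref{eq:cs} yield
\begin{equation}\label{eq:vs}
\sum_ud_ub_u\ge(1-2\xi)\Omega,\qquad \sum_ew_e\,\nu\{C\text{ splits }e\}\le6t\sqrt{\bar\ve}\,\Omega,\qquad \exc(\nu)\le\xi .
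\end{equation}

\subsection{Edge thresholding}\label{sec:edge}

Fix $\rho\in[0,1]$ and put
\[
\chi=\log K+2,\qquad t=\sqrt{2\chi},\qquad t'=\Big(t+\frac1t\Big)\sqrt{\frac2{1+\rho}},\qquad
\alpha=\bar\Phi(t')\big(1-2\bar\Phi(1/t)\big),\qquad p=\alpha e^{\chi}.
\]
We have $\alpha\le\bar\Phi(t)\le e^{-\chi}$ and $\alpha\gtrsim t^{-2}e^{-t'^2/2}$. Since $t'^2/2\le(2\chi+3)/(1+\rho)$, it follows that
\begin{equation}\label{eq:p}
1\ge p\gtrsim\chi^{-1}\exp\Big(-\chi\,\frac{1-\rho}{1+\rho}\Big).
\end{equation}
Define further, in this order,
\[
\gamma=\frac1{16\chi^2},\quad q_0=\frac{\gamma p}2,\quad J=\Big\lfloor\log_2\frac1{q_0}\Big\rfloor+1,\quad
\xi=\frac12\Big(\frac{\gamma}{120J^2}\Big)^2,\quad k=\Big\lceil\log\frac2{\xi\alpha}\Big\rceil,\quad \zeta=\frac1{k\chi}.
\]
By \eqref{eq:p}, both $J$ and $k$ are $O(\chi)$.

Let $x$ be admissible, and put $m_e=\min(b_u,b_v)$ for $e=uv$. Call $e$ \emph{good} if $\langle z_u,z_v\rangle\ge\rho$. A good edge is \emph{light} if $w_e\le q_0\min(d_u,d_v)$, and \emph{heavy} otherwise.

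For a light edge choose orthonormal $f_e,f_e'$ with $z_u=cf_e+sf_e'$ and $z_v=cf_e-sf_e'$, where $c\ge\sqrt{(1+\rho)/2}$ and $0\le s\le1$. Given $(g,r)$, call this edge \emph{open} if
\[
\langle g,f_e\rangle\ge t',\qquad |\langle g,f_e'\rangle|\le1/t,\qquad r\le m_e .
\]
Other edges are never open. Each end $u$ of an open edge satisfies
\begin{equation}\label{eq:open}
\langle g,z_u\rangle\ge t,\qquad r\le b_u .
\end{equation}
Let $\mu$ be the law of $(g,r)$ divided by $\alpha$, so a light edge is open with measure $m_e$. Let $q_u=q_u(g,r)$ be the fraction of $d_u$ carried by open edges. Then
\begin{equation}\label{eq:q}
\int q_u\,\mathrm d\mu\le b_u,\qquad \mu\{q_u>0\}\le b_u\bar\Phi(t)/\alpha\le b_u/p .
\end{equation}

Fix $\ell\in\{1,2,4,\dots,2^{J-1}\}$. Each vertex independently draws $\ell$ incident edges, with replacement and in proportion to weight. It is \emph{active} if exactly one draw is open. Given $(g,r)$, this has probability
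\[
\pi_u=\ell q_u(1-q_u)^{\ell-1}\le\ell q_u,\qquad\text{and}\qquad \pi_u\ge \ell q_u/\mathrm e\quad\text{if }q_u\le1/\ell .
\]
Let $\mu_\ell$ be $\ell^{-1}\mu$ times the law of the draws. Let $G_\omega$ consist of the active vertices and the open edges between them, and let $\nu_\ell$ be the component measure.

\begin{prop}\label{prop:edge}
Each $\nu_\ell$ is a scheme with parameters $k,\zeta,\xi$. Suppose that $\sum_{e\text{ light}}w_em_e\ge\gamma\Omega$ and that $\exc(\nu_\ell)\le\xi$ for all $\ell$. Then for some $\ell$,
\[
\sum_ew_e\,\nu_\ell\{e\subseteq C^\circ\}\ge\frac{q_0\gamma\,\Omega}{120J^2}.
\]
\end{prop}

\begin{proof}
For (S1), a vertex is active with measure $\ell^{-1}\int\pi_u\,\mathrm d\mu\le b_u$.

For (S2), the vectors of a spread set have a sum of squared norm at most $(k+1)(1+k\zeta)$. So the probability that all their projections reach $t$ is at most
\[
\exp\Big(-\frac{(k+1)\chi}{1+1/\chi}\Big)\le(\mathrm eK)^{-(k+1)} .
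\]
An image has at most $K^{k+1}$ spread subsets. By \eqref{eq:open}, the measure in (S2) is at most $b_u\mathrm e^{-k-1}/\alpha\le\xi b_u/2$.

For (S3), let $\kappa_u$ be $\deg u$ plus $\ell$ times the number of open edges at $u$. The draws of a vertex are generated when first needed and then remembered, so neighbors can be listed in time $\tO(\kappa_u)$. Moreover
\[
\int_{u\text{ active}}\kappa_u\,\mathrm d\mu_\ell\le b_u\deg u+\sum_{e\ni u}m_e\le2b_u\deg u .
\]
To generate the process of $u$, propose each light edge $e\ni u$ at rate $Tm_ew_e/d_u$, and sample $(g,r)$ conditioned on $e$ being open. The proposals have intensity $Tq_u\,\mathrm d\mu$. Compute $q_u$ in time $\tO(\deg u)$, accept with probability $(1-q_u)^{\ell-1}$, and declare $u$ active. The result has intensity $T\ell^{-1}\pi_u\,\mathrm d\mu$, as required. Proposition~\ref{prop:sample} and \eqref{eq:adm} give (S3).

We turn to the lower bound. Weight each triple $(e,g,r)$ with $e$ open by $w_e\,\mathrm d\mu$. The total weight is at least $\gamma\Omega$. By \eqref{eq:q}, the triples in which some end has $q_u<q_0$ weigh at most $\sum_ud_uq_0b_u/p\le\gamma\Omega/2$. Hence there are powers of two $1/\ell,q\in[q_0,1]$ such that the triples with
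\[
\tfrac1{2\ell}<\max(q_u,q_v)\le\tfrac1\ell,\qquad \tfrac q2<\min(q_u,q_v)\le q
\]
weigh at least $\gamma\Omega/(2J^2)$. Given $(g,r)$, call such open edges \emph{typical}. They satisfy $\pi_u\pi_v\ge\ell q/(4\mathrm e^2)$. So, integrated against $\mu_\ell$, the typical edges with both ends active weigh at least
\begin{equation}\label{eq:typ}
q\gamma\Omega/(60J^2).
\end{equation}
Each of them lies in a cluster.

It remains to bound the loss from trimming. Let $W_u$ be the fraction of $d_u$ carried by typical edges $uv$ with $v$ active. A typical edge has $q_uq_v\le q/\ell$, and hence $\pi_v\le q/q_u$. Given $(g,r)$, the variable $W_u$ is therefore a sum of independent terms with total mean at most $q$. Each term is at most $q_0\le q$, because the edges are light. Thus $\E[W_u^2\mid g,r]\le2q^2$. Also, given $(g,r)$, the variable $W_u$ is independent of whether $u$ is active. By Cauchy--Schwarz, the loss is at most
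\[
\sum_ud_u\int_{u\text{ trimmed}}W_u\,\mathrm d\mu_\ell
\le\big(\Omega\,\exc(\nu_\ell)\big)^{1/2}\Big(\sum_ud_u\int_{u\text{ active}}W_u^2\,\mathrm d\mu_\ell\Big)^{1/2}
\le q\,\Omega\sqrt{2\xi}.
\]
This is half of \eqref{eq:typ}.
\end{proof}

\subsection{Algorithm summary}

The complete algorithms run Algorithm 1 for $\tO(1)$ guesses $\bar\ve$, with the vertex scheme and with the edge schemes. They round the results as described in the appendices and return the candidate of largest value. Runs with an incorrect guess obey the same time bound, so it suffices to analyze one suitable guess for each claim.

\appendix

\section{Proof of Theorem \ref{thm:pps}(a)}

We first treat very small $\ve$, using the following result~\cite{RST,Peng} on each component of $G$. In time $\tO(n)$ one can compute, with high probability, a rooted tree of depth $h=\tO(1)$ whose leaves are the vertices, with this property. Give each tree edge the capacity $w(\partial U)$, where $U$ is the set of leaves below it. Then every single-commodity demand that can be routed in the tree can be routed in $G$ with congestion $\varphi=\tO(1)$.

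Let $C$ be a part of an optimal solution. Route a maximum tree flow from $C$ to the other leaves in $G$. This shows that some tree cut of capacity at most $\varphi\,w(\partial C)$ separates $C$ from the other leaves. The union of these cuts separates all pairs in a common image and has capacity at most $\varphi\ve\Omega$.

We find such a set of tree edges by the method of~\cite{BE}. While two leaves of one image are connected, subtract the smallest residual capacity on their path from every edge of that path, and delete one saturated edge. Any separating set meets each of these paths, so its capacity is at least the sum of the amounts subtracted. Paths have at most $2h$ edges, so the deleted capacity is at most $2h\varphi\ve\Omega$.

To find the pairs quickly, store the leaves in buckets indexed by their image and the top node of their component. After a deletion, update the leaves below the deleted edge. There are $O(h|V|)$ updates in total.

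The resulting parts are injective. Every discarded edge of $G$ lies in $\partial U$ for some deleted tree edge, so the discarded fraction is at most $4h\varphi\ve$. This is at most $\sqrt\ve$ when $\ve\le(4h\varphi)^{-2}$.

For larger $\ve$, try all powers of two $\bar\ve\in[(4h\varphi)^{-2},1]$, and consider one in $[\ve,2\ve]$. Use the vertex scheme with $\xi=\bar\ve/100$. Apply the first-come rule to the trimmed clusters with $T=\log(1/\xi)$. For $s_e=\nu\{e\subseteq C^\circ\}$, the bounds \eqref{eq:vs} give
\[
\sum_ew_es_e\ge\frac12\sum_ud_ub_u-\frac12\sum_ew_e\nu\{C\text{ splits }e\}-\Omega\,\exc(\nu)
\ge\Big(\frac12-2\xi-3t\sqrt{\bar\ve}\Big)\Omega .
\]
By \eqref{eq:first}, an edge is discarded with probability at most $\xi+2(1-s_e)$. The total weight is $\Omega/2$, so
\[
\E[1-\val]\le9\xi+12t\sqrt{\bar\ve}\lesssim\sqrt{\ve\log(K/\ve)} .\qquad\qed
\]

\section{Proof of Theorem \ref{thm:ug}(a)}

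We label the variables in phases. Consider the first phase and a power of two $\bar\ve\in[\ve,\min(2\ve,1)]$. Use the vertex scheme with $\xi=1/100$, so that $t\lesssim\sqrt{\log K}$. Sample untrimmed clusters with intensity $\nu$. If $\sum_C|C\cap V_i|=1$, give the variable $i$ the unique label that occurs. Let $U$ be the set of labeled variables, and let $d_U=\sum_{i\in U}d_{V_i}$.

Call a constraint \emph{lost} if it involves a variable of $U$ and is not satisfied by this partial labeling. If no cluster splits any of the $K$ edges of a constraint, its two variables are either both unlabeled or labeled consistently. By \eqref{eq:vs}, the expected lost weight is at most $6t\sqrt{\bar\ve}\,\Omega$.

The clusters meeting $V_i$ have measure at most one, so $\Pr[i\in U]\ge\mathrm e^{-1}\nu\{|C\cap V_i|=1\}$. For integers $j\ge0$ we have $\mathbf 1[j=1]\ge j-2(j-1)_+$. Hence
\[
\E[d_U]\ge\mathrm e^{-1}\Big(\sum_ud_ub_u-2\Omega\,\exc(\nu)\Big)\ge\mathrm e^{-1}(1-4\xi)\Omega\ge\Omega/3 .
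\]
Since $d_U\le\Omega$, we have $d_U\ge\Omega/6$ with probability at least $1/5$. By Markov's inequality, with probability at least $1/10$ this holds and the lost weight is at most $60t\sqrt{\bar\ve}\,\Omega$.

Make $O(\log n)$ trials for each of the $O(\log n)$ guesses. Among the trials with $d_U\ge\Omega/6$, keep the one that loses least. In the unlikely event that there is none, label all remaining variables arbitrarily.

Now delete $U$ and repeat on the induced game, finishing exactly if that game is satisfiable. All logarithmic factors refer to the original $n$. After $j$ phases, the parameters of the game satisfy $\Omega_j\le(5/6)^j\Omega$ and $\ve_j\Omega_j\le\ve\Omega$, the latter by restricting an optimal solution. So there are $O(\log n)$ phases. With high probability, the total lost weight is at most a constant times
\[
t\sum_j\sqrt{\ve_j}\,\Omega_j\le t\sum_j\sqrt{\ve\,\Omega\,\Omega_j}\lesssim\sqrt{\ve\log K}\;\Omega .
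\]
Every constraint that is never lost is satisfied. \qed

\section{Proofs of Theorems \ref{thm:pps}(b) and \ref{thm:ug}(b)}

Put $\delta=1/\chi$. If $\ve>1-3\delta$, then $\ve/(2-\ve)\ge1-6\delta$, and so $K^{-\ve/(2-\ve)}\le\mathrm e^6/K$. Uniformly random labels, or uniformly random injections $V_i\to\{1,\dots,K\}$ in PPS, have expected value $1/K$. This settles that case.

Otherwise, try the positive multiples $\bar\ve\le1-2\delta$ of $\delta$, and consider one in $[\ve,\ve+\delta]$. Put $\rho=1-\bar\ve-2\delta\ge0$. Apply Proposition~\ref{prop:solve} to the $J$ schemes of Section~\ref{sec:edge}. The function $(1-\rho)/(1+\rho)$ is $2$-Lipschitz on $[0,1]$, so \eqref{eq:p} gives
\[
p\gtrsim\chi^{-1}K^{-\ve/(2-\ve)} .
\]
It therefore suffices to obtain expected value $\gtrsim\chi^{-8}p$.

The numbers $\sigma_{uv}=2w_{uv}\sqrt{a_ua_v}/\Omega$ sum to at most one, and
\[
\sum_{uv\in E}\sigma_{uv}\langle z_u,z_v\rangle=\mathcal M(x)-\mathcal E(x)\ge1-\bar\ve-2\xi\ge\rho+\delta .
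\]
Hence the good edges satisfy $\sum\sigma_{uv}\ge\delta$. Since $\sum w_{uv}\max(a_u,a_v)\le\Omega$, Cauchy--Schwarz gives $\sum_{\text{good}}w_{uv}\min(a_u,a_v)\ge\delta^2\Omega/4$. Passing from $a$ to $b$ loses at most $\xi\Omega/2$, so
\[
\sum_{e\text{ good}}w_em_e\ge\delta^2\Omega/8=2\gamma\Omega .
\]
Either the light edges or the heavy edges contribute at least $\gamma\Omega$.

Suppose the light edges do. We round with every $\ell$, and analyze the one given by Proposition~\ref{prop:edge}. From each trimmed cluster, keep one uniformly random vertex in each image that it meets. The clusters become injective, and each of their edges survives with probability at least $k^{-2}$. The first-come rule with $T=1$ and the bound \eqref{eq:first} give
\[
\E[\val]\gtrsim q_0\gamma/(J^2k^2)\gtrsim\chi^{-8}p .
\]

Suppose instead that the heavy edges do. Make each cell a center or a leaf by an independent fair coin.
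\begin{itemize}
\item In PPS, each leaf picks an incident edge in proportion to weight, and joins the other end if that is a center. The resulting stars are injective, because a keypoint has at most one neighbor in each image.
\item In a unique game, each center picks a label, choosing $u$ with probability at least $a_u$. Each leaf picks an incident constraint in proportion to weight, and satisfies it if the other variable is a center.
\end{itemize}
In both cases a heavy edge $e=uv$ with $d_v\le d_u$ is retained with probability at least $\frac14a_uw_e/d_v\ge\frac14m_eq_0$. So $\E[\val]\ge\gamma q_0/2\gtrsim\chi^{-4}p$. \qed

\section{Proof of Theorem \ref{thm:cheeger}}

The argument follows the localization strategy of~\cite{LOT}, with a sketched spectral filter and the partition of Corollary~\ref{cor:partition}.

If $\lambda_{2M}=0$, output $M$ connected components. Otherwise $\lambda_{2M}\ge n^{-O(1)}$ by Cheeger's inequality. Try $O(\log n)$ powers of two, and consider $\lambda\in[\lambda_{2M},2\lambda_{2M}]$. Put
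\[
\Psi=f\big(2\lambda(\cL+2\lambda I)^{-1}\big),\qquad f(s)=\Pr[\mathrm{Binomial}(j,s)>j/2],
\]
where $j$ is a large constant times $\log n$. Since $f$ is a polynomial of degree at most $j$, the matrix $\Psi$ can be applied in time $\tO(n)$. By Hoeffding's inequality, $\Psi$ is within $e^{-j/18}$ of $1$ on eigenvalues of $\cL$ at most $\lambda$, and within $e^{-j/18}$ of $0$ on eigenvalues at least $4\lambda$. Hence
\[
0\prec\Psi\preceq I,\qquad \Tr[\Psi^2]\ge1.99M,\qquad \Tr[\cL\Psi^2]\le5\lambda\Tr[\Psi^2].
\]
The rows $\psi_v$ of $\Psi$ satisfy $\sum_v\langle\psi_v,z\rangle^2\le1$ for every unit vector $z$. So the rows having cosine at least $0.99$ with $z$ have total squared norm at most $0.99^{-2}<1.021$.

Let $y_u$ be the rows of $\Psi Z/\sqrt S$, where $Z$ is Gaussian with $S=O(\log n)$ columns. Set $x_u=y_u/\sqrt{d_u}$ and define $a_u,z_u$ as before. Give $u$ the mass $d_ua_u$, and write the total mass as $2Mm_0$. Apply the Johnson--Lindenstrauss lemma, with small constant accuracy, to the rows and to the differences $\psi_u/\sqrt{d_u}-\psi_v/\sqrt{d_v}$. With high probability:
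\begin{itemize}
\item $m_0\ge0.99$ and $\sum_{uv\in E}w_{uv}\|x_u-x_v\|^2\le12\lambda Mm_0$;
\item for each $u$, the vertices $v$ with $\|z_u-z_v\|\le0.1$ have mass at most $1.03\le1.05m_0$.
\end{itemize}

Apply Corollary~\ref{cor:partition} with $t^2=800\log(10^4M)$. In the part of $u$, the vertices with $\|z_u-z_v\|>0.1$ have expected mass at most $2\cdot10^{-4}m_0$. So this part has mass above $1.1m_0$ with probability at most $0.004$. By Markov's inequality, with probability at least $0.96$, the parts of mass at most $1.1m_0$ carry nine tenths of the total mass.

Merge those parts greedily into disjoint sets of mass between $0.1m_0$ and $1.2m_0$, leaving over less than $0.1m_0$. This produces at least $(1.8M-0.1)/1.2\ge1.4M$ sets.

For each such set $U$, let $h_U(u)=a_u\mathbf 1[u\in U]$ and $\Delta_U=\sum_{uv\in E}w_{uv}|h_U(u)-h_U(v)|$. Then
\[
\sum_U\Delta_U\le\sum_{uv\in E}w_{uv}\big(|a_u-a_v|+2\min(a_u,a_v)\mathbf 1[uv\text{ is cut}]\big).
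\]
By \eqref{eq:cs}, the right side has expectation $O(t\sqrt\lambda\,Mm_0)$. So with probability at least $1/2$ we have both $1.4M$ sets and this bound on $\sum_U\Delta_U$, with a constant three times larger. In that case the $M$ smallest values of $\Delta_U$ are $O(t\sqrt\lambda\,m_0)$.

Integrating over thresholds shows that some nonempty superlevel set of $h_U$ has conductance at most
\[
\frac{\Delta_U}{\sum_ud_uh_U(u)}\lesssim t\sqrt\lambda\lesssim\sqrt{\lambda_{2M}\log2M}.
\]
These sets are disjoint, and sweeping finds them in total time $\tO(n)$. Repeat $O(\log n)$ times for each guess, and return the family whose largest conductance is smallest. \qed

\section{Proof of Remark \ref{rem:hard}}\label{app:hard}

We use the following theorem~\cite{KKMO,MOO}. Assume the Unique Games Conjecture, and fix $K\ge2$, $\ve\in(0,1)$ and $\eta>0$. It is NP-hard to distinguish weighted systems of equations $y_i-y_j=c\pmod K$ of optimum at least $1-\ve$ from those of optimum at most $\Gamma+\eta$. Here $\Gamma=\Pr[g_2\ge t\mid g_1\ge t]$, where $g_1,g_2$ are standard Gaussians of correlation $1-\ve$ and $\bar\Phi(t)=1/K$. This quantity satisfies
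\[
1-\Gamma\gtrsim\min\{1,\sqrt{\ve\log K}\},\qquad \Gamma\lesssim K^{-\ve/(2-\ve)}\sqrt{\log K}.
\]
Rounding the weights to polynomially bounded integers changes the optimum by at most $\eta$. This proves the claims for unique games.

For PPS we need at most one equation per pair of variables. Replace each variable by $r$ copies. Give each pair of copies one equation, sampled by weight from those between the originals, and divide the original weight evenly among these pairs. By Hoeffding's inequality and a union bound over the $K^{2r}$ labelings of each two groups of copies, a polynomially large $r$ changes the optimum by at most $\eta$ with high probability.

Regard the new system as a PPS instance whose blocks are cyclic shifts. An assignment and its $K$ shifts form a PPS solution of the same value. Conversely, take a PPS solution of value $v$, order its parts at random, and label each variable from the first part that meets it. An equation with $s$ of its $K$ edges retained is satisfied with probability at least $s/(2K-s)$. By convexity, the system has optimum at least $v/(2-v)$. So the two optimal values agree up to a factor of two, and so do their complements. \qed

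\end{document}
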